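# Optimal Reward Sharing in Exponential-Productivity Hierarchies: The Exact Price of Anarchy below the Critical Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager divides her time between producing and helping her subordinates to produce. An organization can steer this choice by giving her shares of their output. In the exponential productivity model of Nath and Narayanaswamy, the total share of each agent is capped. They give a price of anarchy bound for balanced hierarchies and leave open the computation of the best reward sharing scheme on general hierarchies.

In this paper, we identify a critical cap. For every smaller cap, we determine the optimal price of anarchy exactly on every hierarchy. This range includes the cap of Nath and Narayanaswamy whenever the communication noise $\beta$ exceeds 1. An optimal scheme gives each manager either nothing or her full cap, and it can be found in $O(nD)$ real-number steps for $n$ agents and depth $D$. When communication is not attenuated, as in the earlier bound, the critical cap is sharp: above it the optimal output is reached in a unique equilibrium, and below it the worst-case loss is exponential in $D$, with an exponent that we determine exactly.

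**Keywords:** Organizational networks; Reward sharing; Nash equilibrium; Price of anarchy; Reverse convex programming.

## 1 Introduction

The output of an organization depends both on the work of its members and on how well that work is explained to them. Explaining takes time away from a manager's own production, so a self-interested manager does it only if she benefits from the output of those below her. The designer must therefore decide who receives a share of whose output.

Nath and Narayanaswamy (2013), henceforth NN, model this as a game on a rooted tree. Productivity decays exponentially in the production efforts of an agent's superiors, at a rate $\beta$ that measures the noise in communication. It may be reduced further by an attenuation factor at each superior. NN cap the total share of each agent in order to keep the equilibrium unique. They measure the remaining inefficiency by the *price of anarchy* (PoA), the ratio of the optimal output to the equilibrium output.

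Their main result (Theorem 4 of NN) concerns the balanced $d$-ary tree of depth $D$ without attenuation. It states that a suitable scheme achieves
$$\mathrm{PoA}=1\ \text{ if }\beta\le 1,\qquad \mathrm{PoA}\le d^D/t_D\ \text{ if }\beta>1, \tag{1}$$
for a recursively defined $t_D=t_D(d,\beta)$. They ask how to compute the best scheme on a general hierarchy, and suggest that this may be hard.

The difficulty is that incentives at different levels conflict. A manager who is induced to communicate produces less, and a share of her output then gives her superiors a weaker incentive. Optimizing each subtree separately is therefore not enough.

### 1.1 Overview of the Main Results

We treat the normalized cap $c$ as a parameter. The cap of NN is $c=\beta^{-2}$. Our results are organized around the *critical cap*
$$c^*=\sup_{0<x\le 1}\frac{x-x^2/2}{1-e^{-\beta x}}. \tag{2}$$
The cap of NN lies below $c^*$ exactly when $\beta>1$.

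Our main result (Theorem 1) applies to every hierarchy. For $c<c^*$ and any positive attenuation factors, it gives the exact optimal PoA and an optimal scheme, in $O(nD)$ real-number steps. This answers the question of NN for $\beta>1$. For $c>c^*$ and no attenuation, it gives PoA $=1$ with a unique equilibrium, however noisy the communication. The boundary case $c=c^*$ is also settled without attenuation. Thus, in the unattenuated setting of (1), the optimal PoA is determined for every tree, every $\beta>0$ and every cap.

We then derive explicit formulas for $c<c^*$ without attenuation. Theorem 2 gives the exact worst case over hierarchies of depth $D$. Theorem 3 gives the exact PoA of balanced hierarchies and its exponential growth rate. These formulas also correct the second part of (1): under the cap of NN, that bound cannot be attained on wide trees of depth at least two (Proposition 1).

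One case of the question of NN remains, namely $\beta\le1$ with attenuation. There we give an approximation scheme that is polynomial in $n$ and $1/\varepsilon$, but not an exact algorithm (Theorem 4).

The longer proofs appear in the appendices.

## 2 A Hierarchical Model with Capped Reward Shares

We use the exponential productivity (EP) model of NN. The agents $1,\dots,n$ form a tree $T$ with root $1$ and depth $D\ge1$, counted in edges. We write $\mathrm{ch}(i)$ for the children of $i$, and $T_i$ for the subtree rooted at $i$. An agent with children is a *manager*. The *height* of $i$ is the depth of $T_i$.

Agent $i$ chooses a production effort $x_i\in[0,1]$ and spends $1-x_i$ on communication. Productivities $p_i$ and outputs $y_i$ are given by
$$p_1=1,\qquad p_k=p_i\,\mu_i e^{-\beta x_i}\quad(k\in \mathrm{ch}(i)),\qquad y_i=p_ix_i .$$
Here $\beta>0$, and $\mu_i\in(0,1]$ is an attenuation factor. In NN, $\mu_i$ is a function of the number of children of $i$. We allow any values in $(0,1]$, and write $\mu\equiv1$ when there is no attenuation.

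A *reward sharing scheme* $H$ gives agent $i$ a share $h_{ij}\ge0$ of the output of each proper descendant $j$. With communication cost $b\ge0$, her payoff is
$$u_i=p_i\Big(x_i-\frac{x_i^2}{2}-b\frac{(1-x_i)^2}{2}\Big)+\sum_{j\in T_i\setminus\{i\}}h_{ij}y_j .$$
The *social output* is $SO(\mathbf x)=\sum_i y_i$. By an equilibrium we mean a pure Nash equilibrium.

**Definition 1 (Optimal Price of Anarchy).** For $c>0$, a scheme is *$c$-capped* if $\sum_j h_{ij}\le(1+b)c$ for every $i$. We set
$$\mathrm{PoA}_c(T)=\inf_{H\ c\text{-capped}}\ \ \sup_{\mathbf x^*\text{ an equilibrium of }H}\ \frac{\max_{\mathbf x}SO(\mathbf x)}{SO(\mathbf x^*)} .$$

The cap $c=\beta^{-2}$ is imposed in Definition 2 of NN and in their proof of (1).

We summarize a subtree by its total output and its largest individual output, both relative to the productivity of its root:
$$V_i=\sum_{j\in T_i}\frac{y_j}{p_i},\qquad m_i=\max_{j\in T_i}\frac{y_j}{p_i}.$$
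Let $M_i=\max_{k\in\mathrm{ch}(i)}m_k$, with $M_i=0$ at a leaf. These quantities depend only on efforts in $T_i$. They satisfy $m_i\le1$, $SO=V_1$, and
$$V_i=x_i+\mu_ie^{-\beta x_i}\sum_{k\in\mathrm{ch}(i)}V_k,\qquad m_i=\max\{x_i,\ \mu_ie^{-\beta x_i}M_i\}. \tag{3}$$

Running times are counted in *real-number steps*. A step is an arithmetic operation, a comparison, an evaluation of $\exp$ or $\ln$, or the solution of a scalar equation $x+Ae^{-\beta x}=B$. Equations of this form already arise in computing the equilibrium of a given scheme.

### 2.1 Equilibrium Efforts

The payoff can be rewritten as $u_i=p_i\big[\tfrac12+(1+b)\,v(x_i,a_i)\big]$, where
$$v(x,a)=-\frac{(1-x)^2}{2}+ae^{-\beta x},\qquad a_i=\frac{e^{\beta x_i}}{(1+b)p_i}\sum_{j\in T_i\setminus\{i\}}h_{ij}y_j .$$
The *incentive* $a_i$ depends only on row $i$ of $H$ and on the efforts of the proper descendants of $i$. Since $p_i>0$, the best responses of $i$ are the maximizers of $v(\cdot,a_i)$ on $[0,1]$. As NN observe, an equilibrium therefore exists by backward induction.

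Fix the efforts below $i$. As row $i$ ranges over the $c$-capped rows, $a_i$ ranges over exactly $[0,c\mu_iM_i]$. Each of these values can be obtained from a share in one descendant of largest output.

Define
$$g(x)=\frac{(1-x)e^{\beta x}}{\beta},\qquad \bar x=\max\{0,\,1-1/\beta\}.$$
Since $g'(x)=e^{\beta x}(1-x-1/\beta)$, the function $g$ is strictly increasing on $[0,\bar x]$ and strictly decreasing on $[\bar x,1]$. Let $\psi:[0,g(\bar x)]\to[\bar x,1]$ be the inverse of the decreasing branch. It is continuous and strictly decreasing, and $\psi(0)=1$.

**Lemma 1 (Best Response).**

(a) *If $\beta\le1$, then $c^*=1/\beta=g(\bar x)$. If $\beta>1$, then $1/\beta<c^*<\min\{1,g(\bar x)\}$.*

(b) *If $0\le a<c^*$, the only maximizer of $v(\cdot,a)$ is $\psi(a)$, and $\psi(a)>\bar x$.*

(c) *If $a>c^*$, or if $a=c^*$ and $\beta\le 1$, the only maximizer is $0$.*

The proof is in Appendix A. The lemma identifies the profiles that a designer can induce.

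**Lemma 2 (Implementable Efforts).** *Let $c<c^*$. Every $c$-capped scheme has a unique equilibrium, and the set of these equilibria is*
$$X_c(T)=\{\mathbf x\in[0,1]^n:\ x_i\ge\psi(c\mu_iM_i)\ \text{ for all } i\}.$$

*Proof.* We always have $a_i\le c<c^*$. Hence Lemma 1(b) determines $x_i=\psi(a_i)$ uniquely from the leaves upward, and $a_i\le c\mu_iM_i$ gives $\mathbf x\in X_c(T)$.

Conversely, let $\mathbf x\in X_c(T)$. Then $x_i\ge\bar x$ and $0\le g(x_i)\le c\mu_iM_i$. Choose row $i$ so that $a_i=g(x_i)$. Then $x_i=\psi(a_i)$ for every $i$. ∎

The set $X_c(T)$ is compact and contains the all-ones profile. In each of its profiles the leaves play $1$, and every effort is at least
$$\xi:=\psi(c)>\bar x .$$

## 3 Maximizing the Productive Output of a Hierarchy

Without incentive constraints the problem is easy. The expression for $V_i$ in (3) is convex in $x_i$ and increasing in each $V_k$. Its largest value is therefore
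$$U_i=\max\Big\{\mu_i\sum_{k\in\mathrm{ch}(i)}U_k,\ \ 1+\mu_ie^{-\beta}\sum_{k\in\mathrm{ch}(i)}U_k\Big\}.$$
We fix a profile $\mathbf x^{\rm OPT}\in\{0,1\}^n$ that attains these maxima. Its leaves play $1$ and its social output is $U_1$.

On $X_c(T)$, the effort of an agent also affects the constraints of her superiors, so an intermediate effort might seem a useful compromise. The next lemma shows that it never is.

**Definition 2 (All-or-Nothing Profile).** A profile in $X_c(T)$ is *all-or-nothing* if $x_i\in\{1,\ \psi(c\mu_iM_i)\}$ for every $i$.

**Lemma 3 (Structure of Optimal Efforts).** *If $c<c^*$, every maximizer of $SO$ over $X_c(T)$ is all-or-nothing.*

*Proof.* Let $\mathbf x$ be a maximizer and let $I$ be the set of managers. We keep the leaves at effort $1$ throughout.

*Change of variables.* For $i\in I$, let $q_i=p_i\mu_ie^{-\beta x_i}$ be the productivity of the children of $i$. Then $p_1=1$, and every other $p_k$ is a coordinate of $\mathbf q\in(0,\infty)^I$. Efforts and outputs are smooth functions of $\mathbf q$:
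$$x_i=\frac1\beta\ln\frac{\mu_ip_i}{q_i},\qquad y_i=\frac{p_i}\beta\ln\frac{\mu_ip_i}{q_i}\quad(i\in I),\qquad y_k=p_k\quad(k\notin I).$$
Consider a line $\mathbf q+t\boldsymbol\delta$. Write $\delta_i^-$ for the entry of $\boldsymbol\delta$ at the parent of $i$, with $\delta_1^-=0$. Along this line,
$$\frac{d^2y_i}{dt^2}=\frac{p_i}{\beta}\Big(\frac{\delta_i^-}{p_i}-\frac{\delta_i}{q_i}\Big)^2\qquad(i\in I). \tag{4}$$
Thus every output is convex in $\mathbf q$. If all the terms (4) vanish, induction from the root gives $\boldsymbol\delta=0$. Hence $SO$ is strictly convex in $\mathbf q$.

*The constraints.* For profiles in $[\bar x,1]^n$ and $i\in I$, we have
$$x_i\ge\psi(c\mu_iM_i)\iff g(x_i)\le c\mu_iM_i\iff p_i-y_i\le\beta c\max_{j\in T_i\setminus\{i\}}y_j .$$
The last step multiplies by $\beta p_ie^{-\beta x_i}$ and uses that the maximum equals $q_iM_i$. The three inequalities are tight simultaneously.

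Fix a proper descendant $j(i)$ whose output is largest at $\mathbf x$, and put
$$G_i=y_i+\beta c\,y_{j(i)}-p_i .$$
This is a convex function of $\mathbf q$. At any profile in $[\bar x,1]^n$, the inequality $G_i\ge0$ implies the constraint of agent $i$. At $\mathbf x$ itself we have $G_i\ge0$, with equality exactly when $x_i=\psi(c\mu_iM_i)$.

*A feasible line.* Let $\mathbf q$ correspond to $\mathbf x$, and define
$$I_0=\{i\in I:x_i=1\},\qquad I_1=\{i\in I:x_i=\psi(c\mu_iM_i)\}.$$
These sets are disjoint because $M_i>0$ for every manager. Suppose that some manager lies in neither. Then the homogeneous system
$$\delta_i=\mu_ie^{-\beta}\delta_i^-\quad(i\in I_0),\qquad \nabla G_i(\mathbf q)\cdot\boldsymbol\delta=0\quad(i\in I_1)$$
has fewer than $|I|$ equations, so it has a solution $\boldsymbol\delta\ne0$. For all sufficiently small $|t|$, the following hold at $\mathbf q+t\boldsymbol\delta$.

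- Each $i\in I_0$ still plays exactly $1$, so her constraint holds.
- Each $i\in I_1$ has effort in $(\bar x,1)$ by continuity. Also $G_i\ge0$, because a convex function lies above its tangent.
- Each remaining manager has effort in $(\bar x,1)$ and $G_i>0$, by continuity.

So $\mathbf q$ is the midpoint of a segment of profiles in $X_c(T)$. Strict convexity of $SO$ contradicts the optimality of $\mathbf x$. ∎

In an all-or-nothing profile, a rewarded manager's effort is determined by a child with the largest $m_k$. Following such children downward leads to an agent $r$ who plays $1$. This suggests a recursion over pairs $(i,r)$ with $r\in T_i$, evaluated from the leaves upward.

Let $S_i=\sum_{k\in\mathrm{ch}(i)}W_k$, which is $0$ at a leaf. For $r=i$, set
$$x(i,i)=m(i,i)=1,\qquad V(i,i)=1+\mu_ie^{-\beta}S_i. \tag{5}$$
For $r\in T_k$ with $k\in\mathrm{ch}(i)$, set
$$\begin{aligned}
x(i,r)&=\psi\big(c\mu_i\,m(k,r)\big),\\
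m(i,r)&=\max\big\{x(i,r),\ \mu_ie^{-\beta x(i,r)}m(k,r)\big\},\\
V(i,r)&=x(i,r)+\mu_ie^{-\beta x(i,r)}\big(S_i-W_k+V(k,r)\big).
\end{aligned} \tag{6}$$
Finally, set
$$W_i=\max_{r\in T_i}V(i,r). \tag{7}$$
By Lemma 1(a), these quantities are defined for $0<c\le c^*$, and they are continuous in $c$.

**Theorem 1 (Exact Price of Anarchy).** *Let $T$ be any hierarchy in the EP model, with $\beta>0$, $b\ge0$ and $\mu_i\in(0,1]$.*

(i) *If $0<c<c^*$, then*
$$\mathrm{PoA}_c(T)=U_1/W_1 .$$
*Every optimal scheme gives each manager either no share or her full cap. An optimal scheme in which each manager is paid by at most one descendant can be computed in $O(nD)$ real-number steps. Its equilibrium is unique.*

(ii) *Suppose that $\mu\equiv1$. If $c>c^*$, or if $c=c^*$ and $\beta\le1$, then some $c$-capped scheme has $\mathbf x^{\rm OPT}$ as its unique equilibrium. Hence $\mathrm{PoA}_c(T)=1$.*

(iii) *If $c=c^*$ and $\beta>1$, the infimum defining $\mathrm{PoA}_c(T)$ equals $U_1/W_1$.*

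The proof is in Appendix B. Together with Lemma 1(a), the theorem has two immediate consequences.

**Corollary 1 (The Cap of NN).** *Let $c=\beta^{-2}$. If $\beta\le1$ and $\mu\equiv1$, then $\mathrm{PoA}_c(T)=1$ on every hierarchy. If $\beta>1$, then Theorem 1(i) gives the exact PoA and an optimal scheme on every hierarchy, with or without attenuation.*

**Corollary 2 (No Anarchy).** *If $\mu\equiv1$ and $c\ge\max\{1,1/\beta\}$, then on every hierarchy some $c$-capped scheme has $\mathbf x^{\rm OPT}$ as its unique equilibrium.*

The threshold $\beta=1$ in (1) is thus the point at which $\beta^{-2}$ falls below $c^*$. Without attenuation, uniqueness of the equilibrium by itself forces no loss.

### 3.1 Price of Anarchy in Worst-Case Hierarchies

For the rest of Section 3, let $\mu\equiv1$ and $c<c^*$. Then $x(i,r)$ and $m(i,r)$ depend only on the distance $k$ from $i$ to $r$. Denote them by $\sigma_k$ and $\nu_k$, and let $w_k=e^{-\beta\sigma_k}$. Explicitly,
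$$\sigma_0=\nu_0=1,\qquad \sigma_k=\psi(c\nu_{k-1}),\qquad \nu_k=\max\{\sigma_k,\ w_k\nu_{k-1}\}.$$
In particular, $\sigma_1=\xi$. Put $\tau_k=\sigma_0+\dots+\sigma_{k-1}$ and
$$s_D=\min\{\tau_{k_1}+\dots+\tau_{k_\ell}\}-1,$$
where the minimum is over all ways of writing $D+1=k_1+\dots+k_\ell$ as a sum of positive integers.

**Theorem 2 (Tight Bound for a Given Depth).** *If $\mu\equiv1$ and $c<c^*$, then*
$$\sup\{\mathrm{PoA}_c(T):T\text{ has depth }D\}=e^{\beta s_D},\qquad\text{and}\qquad \xi D\le s_D\le\sigma_1+\dots+\sigma_D .$$

The proof is in Appendix C.1. Since $\xi>0$, the threshold in Theorem 1(ii) is sharp. Every cap below $c^*$ leads to a worst-case loss that is exponential in the depth.

### 3.2 Price of Anarchy in Balanced Hierarchies

Let $T_{d,D}$ be the balanced $d$-ary tree of depth $D$. Starting from $B_{-1}=0$, define for $h\ge0$
$$\begin{aligned}
B_{h,0}&=1+dw_0B_{h-1},\\
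B_{h,k}&=\sigma_k+w_k\big((d-1)B_{h-1}+B_{h-1,k-1}\big)\qquad(1\le k\le h),\\
B_h&=\max_{0\le k\le h}B_{h,k}.
\end{aligned} \tag{8}$$
For $\lambda>0$, let
$$P_{-1}(\lambda)=1,\qquad P_k(\lambda)=\frac{w_k}{\lambda}\big(d-1+P_{k-1}(\lambda)\big).$$
For $k\ge0$, the function $P_k$ decreases strictly from $\infty$ to $0$. Let $\lambda_k$ be the solution of $P_k(\lambda)=1$. Finally, let $\eta\in[\xi,1]$ be the unique fixed point of the decreasing map $s\mapsto\psi(cs)$.

**Theorem 3 (Balanced Hierarchies).** *Let $\mu\equiv1$, $c<c^*$ and $d\ge2$.*

(i) *$\mathrm{PoA}_c(T_{d,D})=U_1/B_D$. If $\beta\ge1$, this equals $d^D/B_D$.*

(ii) *$\displaystyle\lim_{D\to\infty}\mathrm{PoA}_c(T_{d,D})^{1/D}=d/L$, where $L=\max\{1,\ \sup_k\lambda_k\}$.*

(iii) *If $\xi\ge e^{-\beta\xi}$, which holds in particular for $c=\beta^{-2}$ and $\beta\ge1.16$, then*
$$L=\max\Big\{1,\ \ de^{-\beta\eta},\ \ \tfrac12\Big((d-1)w_1+\sqrt{(d-1)^2w_1^2+4dw_0w_1}\Big)\Big\}.$$

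The proof is in Appendix C.2. The last two terms in (iii) correspond to simple designs. In the first, every manager plays $\eta$. In the second, every rewarded manager plays $\xi$ and is paid by one unrewarded child, who produces full time. Such unequal treatment of identical agents can be necessary.

**Example 1 (Optimal Efforts Can Be Asymmetric).** Let $D=2$, and suppose that the root plays $x$ and all middle managers play $z$. The implementable pairs $(x,z)$ form a compact subset of $[\xi,1]^2$ that does not depend on $d$. This set excludes $(\xi,\xi)$, since $z=\xi$ gives $M_1=\max\{\xi,e^{-\beta\xi}\}<1$. Hence $x+z\ge2\xi+\epsilon$ for some $\epsilon>0$ independent of $d$, and the output is at most $1+d+d^2e^{-\beta(2\xi+\epsilon)}$. On the other hand, (8) gives $B_{2,1}\ge d(d-1)e^{-2\beta\xi}$. So for large $d$, no optimal scheme induces equal efforts at the middle level.

We now compare Theorem 3 with (1). Let $c=\beta^{-2}$ and $\beta>1$, so that $e^{-\beta\xi}=\beta(1-\xi)$. The numbers in (1) are defined by $t_0=1$ and $t_h=\phi(dt_{h-1})$, where
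$$\phi(s)=\max\big\{\beta^{-1}(1+\ln(s\beta)),\ \ s\beta+(1-s\beta)\xi\big\}.$$
The first entry is $\min_{x\in\mathbb R}(x+se^{-\beta x})$, and the second is $\xi+se^{-\beta\xi}$. Therefore $t_h=\xi+de^{-\beta\xi}t_{h-1}$. In other words, $t_D$ is the output when every manager plays $\xi$.

**Proposition 1 (Comparison with the Earlier Bound).** *Let $\mu\equiv1$, $\beta>1$, $c=\beta^{-2}$ and $d\ge2$. Put $d_0=(1-\xi)/(e^{-\beta\xi}-e^{-\beta})$.*

(a) *If $d<d_0$, then $\mathrm{PoA}_c(T_{d,1})<d/t_1$.*

(b) *If $d>d_0$ and $D\ge2$, then $\mathrm{PoA}_c(T_{d,D})>d^D/t_D$.*

*Proof.* (a) We have $B_1\ge1+de^{-\beta}>\xi+de^{-\beta\xi}=t_1$.

(b) For $S>d_0$, the convex function $x+Se^{-\beta x}$ is larger at $\xi$ than at $1$. So $\xi$ is its only maximizer on $[\xi,1]$, and the maximum exceeds $1$.

Apply this with $S=dt_{h-1}$ and use induction on $h$. We obtain $t_h\ge1$, and every profile in $X_c(T_{d,D})$ has $V_i\le t_h$ at each agent of height $h$. Equality requires every manager in $T_i$ to play $\xi$. By Example 1, this is impossible at height two. Hence $B_D<t_D$. ∎

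For $\beta=2$ we have $d_0\approx3.41$. Part (b) shows that the second bound in (1) needs correction under the cap used to derive it. In Case 2 of the proof in NN, the inequality $x_{D-1}\ge\xi$ is multiplied by a negative coefficient without being reversed. Theorem 3(i) supplies the correct value. If (1) is instead read without a cap, Corollary 2 improves its bound to $1$.

## 4 Good Communication with Attenuation

Under the cap of NN, Theorem 1 leaves out only the case $\beta\le1$ with attenuation. Equilibrium efforts can then reach $0$, and the perturbation in Lemma 3 need not stay feasible. The optimum can still be approximated arbitrarily well.

**Theorem 4 (Approximation Scheme).** *Let $\beta\le1$, $c>0$, $\mu_i\in(0,1]$ and $0<\varepsilon\le1$. On any hierarchy, every scheme has a unique equilibrium. A $c$-capped scheme whose price of anarchy is at most $(1+\varepsilon)\,\mathrm{PoA}_c(T)$ can be computed in $O(nD^2\varepsilon^{-2}\log^2n)$ real-number steps.*

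The proof is in Appendix D.

## 5 Related Work

The closest work is NN. The model, the first-order equilibrium condition, backward induction, the cap $\beta^{-2}$ and the associated effort level $\xi$ are theirs. They also give a linear program that tests whether a given profile can be supported under their cap. Our problem is to optimize over the profiles as well. We know of no later improvement of (1). The price of anarchy itself is due to Koutsoupias and Papadimitriou (1999).

Rewards on networks have been studied in several other models. Kandhway and Kotnis (2016) characterize equilibrium efforts on referral trees under given passive rewards. Hougaard et al. (2017) axiomatize rules for sharing revenue in a hierarchy. Dasaratha, Golub and Shah (2024) study optimal incentives with spillovers. Ohayon, Taitler and Ben-Porat (2026) allocate a common budget of shares among content creators, and give a hardness result and a dynamic program for discretized shares on trees. These results concern other payoffs and do not cover the EP model. Winter (2004) showed, in a different team model, that optimal incentives may treat identical agents differently.

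Our proofs use three classical ideas. The convexity in (4) is the joint convexity of relative entropy. The count of tight constraints in Lemma 3 follows the idea of basic solutions in reverse convex programming (Hillestad and Jacobsen, 1980). The new step is that the reward design problem takes this form when productivities are used as variables. Theorem 4 uses the standard trimming of a dynamic program (Ibarra and Kim, 1975; Woeginger, 2000).

## 6 Summary and Future Work

We have solved the reward design problem of the EP model on every hierarchy, for every cap below $c^*$. Without attenuation, we have determined the optimal PoA for all caps, and shown that $c^*$ separates full efficiency from an exponential worst-case loss.

Two cases with attenuation remain open. For $\beta\le1$ and $c\ge c^*$, we have an approximation scheme but no exact algorithm. For $\beta>1$ and $c>c^*$, best responses can jump, and our results do not apply. It would also be interesting to know whether Lemma 3 has an analogue on networks that are not trees.

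# Appendices

## A Proof of Lemma 1

For $0<x\le1$, let
$$R(x)=\frac{x-x^2/2}{1-e^{-\beta x}}=\frac{\int_0^xg(t)e^{-\beta t}\,dt}{\int_0^xe^{-\beta t}\,dt}.$$
So $R(x)$ is a weighted average of $g$ over $[0,x]$. It extends continuously to $R(0)=g(0)=1/\beta$. Direct calculation gives
$$v(x,a)-v(0,a)=(1-e^{-\beta x})\big(R(x)-a\big),\qquad \partial_xv(x,a)=\beta e^{-\beta x}\big(g(x)-a\big). \tag{9}$$

(a) If $\beta\le1$, then $g$ is strictly decreasing. Hence $R(x)<1/\beta$ for all $x>0$, and $c^*=1/\beta=g(\bar x)$.

If $\beta>1$, then $R(\bar x)>g(0)=1/\beta$, while $R<g(\bar x)$ on all of $[0,1]$. Also $R<1$ on $[0,1]$, because $R(0)<1$ and $x-x^2/2<1-e^{-x}<1-e^{-\beta x}$ for $x>0$. Since $R$ attains its maximum on $[0,1]$, the claim follows.

(b) Since $a<c^*$, the first identity in (9) shows that $0$ is not a maximizer. Since $a<g(\bar x)$, we have $\psi(a)>\bar x$.

By the second identity, on $[\bar x,1]$ the function $v(\cdot,a)$ strictly increases up to $\psi(a)$ and strictly decreases afterward. On $(0,\bar x)$ its derivative can vanish only while passing from negative to positive, so there is no maximizer in that interval. This leaves only $\psi(a)$.

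(c) In both cases $R(x)<a$ for all $x>0$. The first identity in (9) gives the claim. ∎

## B Proof of Theorem 1

We first show that the recursion solves the constrained problem on every subtree.

**Lemma 4 (Correctness of the Recursion).** *Let $c<c^*$. For every agent $i$, the following hold.*

(A) *For each $r\in T_i$, some profile in $X_c(T_i)$ has $V_i=V(i,r)$ and $m_i\ge m(i,r)$.*

(B) *For each all-or-nothing profile in $X_c(T_i)$, some $r\in T_i$ satisfies $m_i=m(i,r)$ and $V_i\le V(i,r)$.*

(C) *$W_i$ is the maximum of $V_i$ over $X_c(T_i)$.*

*Proof.* A profile lies in $X_c(T_i)$ exactly when its restriction to each child's subtree $T_k$ lies in $X_c(T_k)$ and $\psi(c\mu_iM_i)\le x_i\le 1$. We use induction on the height of $i$. All three statements are clear at a leaf.

(A) If $r=i$, set $x_i=1$ and give each child's subtree a profile of value $W_k$, which exists by (C). This yields (5).

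Suppose instead that $r\in T_k$ for a child $k$. Give $T_k$ the profile provided by (A) for $(k,r)$, and give each other child $k'$ a profile of value $W_{k'}$. Then $M_i\ge m(k,r)$. Since $\psi$ is decreasing, $x_i=x(i,r)$ satisfies the constraint of $i$. By (3) and (6), $V_i=V(i,r)$ and $m_i\ge m(i,r)$.

(B) By (C), every child $k$ has $V_k\le W_k$. If $x_i=1$, then $m_i=1$ and we may take $r=i$.

Otherwise $x_i=\psi(c\mu_iM_i)$. Choose a child $k$ with $m_k=M_i$. The restriction to $T_k$ is all-or-nothing, so some $r\in T_k$ has $m_k=m(k,r)$ and $V_k\le V(k,r)$. Then $x_i=x(i,r)$. By (3) and (6), $m_i=m(i,r)$ and $V_i\le V(i,r)$.

(C) By (A), the maximum is at least $W_i$. By Lemma 3, applied to the hierarchy $T_i$, a maximizer is all-or-nothing. By (B), its value is at most $W_i$. ∎

*Proof of Theorem 1.*

*Part (i).* By Lemmas 2 and 4, every $c$-capped scheme has a unique equilibrium, and the largest equilibrium output is $W_1$. Hence $\mathrm{PoA}_c(T)=U_1/W_1$, and this value is attained.

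The equilibrium of an optimal scheme is all-or-nothing by Lemma 3. So $a_i=g(x_i)\in\{0,\ c\mu_iM_i\}$ for each manager. All outputs are positive, so $a_i=0$ forces row $i$ to vanish. The value $a_i=c\mu_iM_i$ is possible only if the row uses the full cap.

There are at most $n(D+1)$ pairs $(i,r)$. Once the sums $S_i$ are stored, each pair takes $O(1)$ steps. Tracing the construction in (A) down from the root gives an optimal profile in $O(n)$ further steps. One upward pass then finds, for each manager $i$, a proper descendant $j(i)$ of largest output.

Set $h_{i,j(i)}=(1+b)c$ whenever $x_i<1$, and let all other shares be zero. The profile is optimal and hence all-or-nothing, so it is the equilibrium of this scheme. The scheme is returned as the list of its nonzero entries.

*Part (ii).* For each $i$ with $x_i^{\rm OPT}=0$, follow any downward path to the first agent $j$ with $x^{\rm OPT}_j=1$. Such an agent exists because the leaves play $1$. Set $h_{ij}=(1+b)c$, and let all other shares be zero.

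Suppose that the proper descendants of $i$ play according to $\mathbf x^{\rm OPT}$. If $x_i^{\rm OPT}=1$, then $a_i=0$ and her unique best response is $1$. If $x_i^{\rm OPT}=0$, then every agent strictly between $i$ and $j$ plays $0$. Since $\mu\equiv1$, this gives $a_i=c$, and by Lemma 1(c) her unique best response is $0$. By induction from the leaves, $\mathbf x^{\rm OPT}$ is the unique equilibrium.

*Part (iii).* Write $W_1(c)$ to show the dependence on the cap. For $c<c^*$ we have $\mathrm{PoA}_{c^*}(T)\le \mathrm{PoA}_c(T)=U_1/W_1(c)$. Letting $c\uparrow c^*$ gives $\mathrm{PoA}_{c^*}(T)\le U_1/W_1(c^*)$.

Conversely, let $H$ be $c^*$-capped. For $0<t<1$, the equilibrium $\mathbf x^t$ of $tH$ has output at most $W_1(tc^*)$. Payoffs are jointly continuous in efforts and shares, so any limit point of $\mathbf x^t$ as $t\uparrow1$ is an equilibrium of $H$. Its output is at most $W_1(c^*)$, which proves the reverse inequality. ∎

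## C Proofs of the Price of Anarchy Formulas

### C.1 Proof of Theorem 2

Consider a line of $D+1$ agents, with efforts $z_0=1,z_1,\dots,z_D$ indexed by height. An agent who plays $1$ has $m_i=1$. Hence the all-or-nothing profiles on the line are exactly the concatenations of blocks $(\sigma_0,\dots,\sigma_{k-1})$. It follows that $s_D$ is the least value of $z_1+\dots+z_D$ over these profiles. The bounds on $s_D$ follow from $z_h\ge\xi$ and from the profile with a single block.

*Lower bound.* Take a line of $D$ managers and attach $\ell$ leaves to the lowest one. Letting all managers play $0$ shows that $U_1\ge\ell$.

The managers face the same constraints as on the line. By Lemma 3, their efforts in an optimal implementable profile sum to at least $s_D$. Hence $W_1\le D+\ell e^{-\beta s_D}$. Letting $\ell\to\infty$ shows that the supremum is at least $e^{\beta s_D}$.

*Upper bound.* Fix a profile $\mathbf z$ on the line that attains $s_D$. Let $\hat m_h$ be its $m$-value at height $h$, and put $\rho_h=e^{-\beta(z_1+\dots+z_h)}$, with $\rho_0=1$. Let $T$ have depth $D$. For an agent $i$ of height $h$, set
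$$x_i=1\ \text{ if }x_i^{\rm OPT}=1,\qquad x_i=z_h\ \text{ if }x_i^{\rm OPT}=0 .$$
We show by induction on $h$ that the constraint of $i$ holds, that $m_i\ge\hat m_h$, and that $V_i\ge\rho_hU_i$. This is clear at the leaves.

A manager of height $h$ has a child of height $h-1$, so $M_i\ge\hat m_{h-1}$. Since $\rho_h$ decreases in $h$, every child satisfies $V_k\ge\rho_{h-1}U_k$.

*Case 1: $x_i^{\rm OPT}=1$.* The constraint holds, $m_i=1$, and
$$V_i\ge1+e^{-\beta}\rho_{h-1}\sum_{k\in\mathrm{ch}(i)}U_k\ge\rho_hU_i .$$

*Case 2: $x_i^{\rm OPT}=0$.* The constraint holds because $z_h\ge\psi(c\hat m_{h-1})\ge\psi(cM_i)$. Equation (3) gives $m_i\ge\hat m_h$ and
$$V_i\ge e^{-\beta z_h}\rho_{h-1}\sum_{k\in\mathrm{ch}(i)}U_k=\rho_hU_i .$$

At the root we obtain $W_1\ge e^{-\beta s_D}U_1$. ∎

### C.2 Proof of Theorem 3

*Part (i).* By induction, $V(i,r)$ depends only on the height $h$ of $i$ and the distance $k$ from $i$ to $r$. Equations (5)–(7) then become (8), so $W_1=B_D$.

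If $\beta\ge1$, then $d(1-e^{-\beta})>1$. The first entry in the formula for $U_i$ is then the larger one at every manager, and $U_1=d^D$.

*Part (ii).* Since $d^D\le U_1\le(D+1)d^D$, it suffices to prove that $B_D^{1/D}\to L$. Unrolling (8) in $k$ gives, for $0\le k\le h$,
$$B_{h,k}=E_k+\sum_{l=1}^{k+1}\alpha_{k,l}B_{h-l},\qquad\text{where}\qquad\sum_{l=1}^{k+1}\alpha_{k,l}\lambda^{-l}=P_k(\lambda). \tag{10}$$
The coefficients $\alpha_{k,l}$ are nonnegative and independent of $h$. The constants satisfy $E_0=1$ and $E_k=\sigma_k+w_kE_{k-1}$. Since $\xi\le\sigma_k\le 1$, we have $0\le E_k\le K:=1/(1-e^{-\beta\xi})$.

For the lower bound, note that $B_h\ge1$ for $h\ge0$. Fix $k$, and choose $C>0$ such that $B_h\ge C\lambda_k^h$ for $0\le h\le k$. By (10) and $P_k(\lambda_k)=1$, this inequality extends by induction to all $h$. Hence $\liminf B_D^{1/D}\ge L$. In particular, $L\le d$ is finite.

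For the upper bound, note that $P_k(L)\le1$ for every $k$. We claim that $B_h\le K(h+1)L^h$ for all $h\ge-1$. This holds at $h=-1$. If it holds below $h$, then (10) gives
$$B_{h,k}\le K+KhL^hP_k(L)\le K(h+1)L^h .$$
Thus $\limsup B_D^{1/D}\le L$.

*Part (iii).* The equation $P_1(\lambda)=1$ reads $\lambda^2=(d-1)w_1\lambda+dw_0w_1$, so the third term in the statement is $\lambda_1$. Put $\Lambda=\max\{\lambda_1,\ de^{-\beta\eta}\}$. We must show that $L=\max\{1,\Lambda\}$.

Suppose that all managers play $\eta$ and all leaves play $1$. Then every manager has $M_i\ge\eta$, so $\psi(cM_i)\le\eta$ and the profile is implementable. Hence $B_D\ge(de^{-\beta\eta})^D$. Together with $L\ge\lambda_1$, this gives $L\ge\max\{1,\Lambda\}$.

For the reverse inequality, it suffices to prove that $P_k(\Lambda)\le1$ for all $k$. The hypothesis gives $w_k\nu_{k-1}\le e^{-\beta\xi}\le\xi\le\sigma_k$. Therefore $\nu_k=\sigma_k$ and $\sigma_k=\psi(c\sigma_{k-1})$. This map is decreasing and fixes $\eta$, and $\sigma_0=1$. Hence $\sigma_k\in[\eta,1]$ for all even $k$.

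On $[\eta,1]$, consider
$$\Phi(s)=\Lambda e^{\beta\psi(cs)}-(d-1)-\frac d\Lambda e^{-\beta s}.$$
The map $a\mapsto e^{\beta\psi(a)}$ is the inverse of $u\mapsto u(\beta-\ln u)/\beta^2$ on $[e^{\beta\bar x},e^\beta]$. The latter is concave and strictly decreasing, so its inverse is concave. Hence $\Phi$ is concave.

We have $\Phi(\eta)\ge0$ because $\Lambda\ge de^{-\beta\eta}$, and $\Phi(1)\ge0$ because $\Lambda\ge\lambda_1$. Therefore $\Phi\ge0$ on $[\eta,1]$.

Now use induction on $k$, starting from $P_{-1}=1$. For even $k$,
$$P_k(\Lambda)\le\frac{dw_k}{\Lambda}\le\frac{de^{-\beta\eta}}{\Lambda}\le1 .$$
For odd $k$, the first of these inequalities at $k-1$ gives
$$P_k(\Lambda)\le\frac{w_k}{\Lambda}\Big(d-1+\frac{dw_{k-1}}{\Lambda}\Big)=1-\frac{w_k}{\Lambda}\Phi(\sigma_{k-1})\le1 .$$
This proves the formula for $L$.

Finally, let $c=\beta^{-2}$ and $\beta>1$. Since $e^{-\beta\xi}=\beta(1-\xi)$, the hypothesis is equivalent to $\xi\ge\beta/(1+\beta)$. The point $\beta/(1+\beta)$ exceeds $\bar x$, so this is equivalent to $g(\beta/(1+\beta))\ge\beta^{-2}$, that is,
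$$e^{\beta^2/(1+\beta)}\ge1+1/\beta .$$
The left side increases in $\beta$ and the right side decreases. At $\beta=1.16$, the left side exceeds $1.864$ and the right side is below $1.863$. ∎

## D Proof of Theorem 4

Extend $\psi$ by setting $\psi(a)=0$ for $a\ge1/\beta$. Since $\beta\le1$, Lemma 1 shows that $\psi(a)$ is the unique best response to every $a\ge0$. So every scheme has a unique equilibrium. With this extension, the proof of Lemma 2 applies for every $c>0$, and it turns any profile in $X_c(T)$ into a scheme in $O(n)$ steps. It remains to maximize $SO$ approximately over $X_c(T)$.

Let $\theta=(1+\varepsilon)^{1/D}$ and $\Gamma=\{1,\theta,\theta^2,\dots\}\cap[1,n]$. Then $|\Gamma|=O(D\varepsilon^{-1}\log n)$. For each agent $i$ we build a nonempty list of at most $|\Gamma|$ pairs $(V,m)$. Each pair comes with a profile in $X_c(T_i)$, stored by pointers, for which $V_i=V$ and $m_i\ge m$. A leaf has the single pair $(1,1)$.

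*Construction.* At a manager $i$, consider each child $k$ and each pair $(V,m)$ in the list of $k$. Give every other child a listed profile of largest value, and let $S$ be the sum of the values of all the children. For each $\gamma\in\Gamma$, solve the following problem if it is feasible:
$$\text{maximize }\ \max\{x,\ \mu_ie^{-\beta x}m\}\quad\text{subject to}\quad\psi(c\mu_im)\le x\le1,\quad x+\mu_ie^{-\beta x}S\ge\gamma. \tag{11}$$
A solution $x$ gives a profile in $X_c(T_i)$ and the candidate pair
$$\big(x+\mu_ie^{-\beta x}S,\ \ \max\{x,\mu_ie^{-\beta x}m\}\big).$$
For each $\gamma$, keep one candidate with the largest second coordinate. For $\gamma=1$ the choice $x=1$ is feasible, so the list contains a pair whose first coordinate is at least $1$ and whose second coordinate is $1$.

The objective in (11) is convex, so it is maximized at the smallest or the largest feasible point. These points are among the endpoints of the interval and the at most two roots of $x+\mu_ie^{-\beta x}S=\gamma$. So (11) takes $O(1)$ steps, and the whole construction takes $O(n|\Gamma|^2)$ steps.

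*Guarantee.* We claim that if $i$ has height $h$ and $\mathbf x\in X_c(T_i)$, then some pair in the list of $i$ has first coordinate at least $\theta^{-h}V_i(\mathbf x)$ and second coordinate at least $m_i(\mathbf x)$. This is clear at a leaf.

At a manager, choose a child $k$ with $m_k(\mathbf x)=M_i(\mathbf x)$, and take the pair $(V,m)$ that the induction provides for $k$. Applying the induction to the other children as well, we get
$$m\ge M_i(\mathbf x),\qquad S\ge\theta^{-(h-1)}\sum_{k'\in\mathrm{ch}(i)}V_{k'}(\mathbf x).$$
Hence $x_i\ge\psi(c\mu_im)$, the objective of (11) at $x_i$ is at least $m_i(\mathbf x)$, and
$$V':=x_i+\mu_ie^{-\beta x_i}S\ge\theta^{-(h-1)}V_i(\mathbf x).$$

If $V'<1$, the pair kept for $\gamma=1$ proves the claim. Otherwise $1\le V'\le n$, and the largest $\gamma\in\Gamma$ with $\gamma\le V'$ exceeds $V'/\theta$. The effort $x_i$ is feasible in (11) for this $\gamma$, so the pair kept for $\gamma$ proves the claim.

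At the root, the best listed profile is therefore within a factor $\theta^D=1+\varepsilon$ of the maximum of $SO$ over $X_c(T)$. ∎
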